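# How Many Sign Assignments Does an Expansion Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Or-introduction expands a clause by forming one new clause for each sign assignment of a set of atoms, and taking the least general generalization of these clauses. For an $n$th root it forms $2^{n-1}$ clauses. We ask how many of them are needed to obtain the same result.

For $p(a)\leftarrow p(f^n(a))$ the answer is, to within two, the number of colours needed to colour the non-divisors of $n$ so that $n$ is not a monochromatic sum. It lies between constant multiples of $\sqrt n/\log n$ and $\sqrt{n/(\log n\log\log n)}$. We prove the same bounds for all non-tautological clauses under three restrictions: the number of argument positions is bounded, the function symbols are at most unary, and the predicates occurring with both signs are unary. Here $n$ is the largest number of repetitions of a word by which two opposite literals differ. The upper bound holds for every set of atoms, and the lower bound whenever the atoms between those two literals are included. Under the same restrictions, $O(m^{2/3})$ of the $2^m$ sign assignments of any $m$ atoms suffice. If any one restriction is dropped, exponentially many can be needed.

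## 1 Introduction

Idestam-Almquist [6] reduced generalization under implication to generalization under θ-subsumption. Given a clause $D$ and a set $\Omega$ of atoms, his technique adds the atoms to $D$ with all possible signs. It then computes a least general generalization under θ-subsumption (LGGθ) of the resulting $2^{|\Omega|}$ clauses. This *expansion* is logically equivalent to $D$, and for a suitable $\Omega$ it is θ-subsumed by a given root of $D$. The number of clauses is one of the two sources of complexity identified in [6].

Dropping some of the clauses can never lose a root. The danger is that the LGGθ becomes too specific, and no longer implies $D$. The soundness proof in [6] resolves the or-introduced clauses back to $D$, and this uses every one of them. However, an LGGθ may imply $D$ even when the clauses it was computed from do not. We therefore ask how few of the or-introduced clauses have the same LGGθ as all of them. To our knowledge this has not been asked before.

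For the running example of [6], $p(a)\leftarrow p(f^n(a))$, the answer is $n^{1/2+o(1)}$. When $n=100$, ten clauses can replace $2^{99}$. Our main result extends this square-root law to *quasi-monadic* clauses with a bounded number of argument positions. In a quasi-monadic clause the function symbols are at most unary and the predicates occurring with both signs are unary, while other predicates are unrestricted. All the clauses expanded in the examples of [6] are of this kind. The upper bound depends neither on the number of atoms nor on the depth of the terms, but only on the largest repetition between two opposite literals. The same law governs how many interpretations are needed to decide which clauses imply $D$.

Section 2 defines the quantity we study. Section 3 treats the running example, proves the general bounds, and shows that the restrictions are necessary. Section 4 discusses earlier work and what is left open.

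## 2 Preliminaries

A clause is a finite set of literals, and the language has at least one constant and no equality. We write $C^+$ and $C^-$ for the positive and negative parts of $C$, and $C\Rightarrow D$ for implication. We write $C\preceq X$ if $C\theta\subseteq X$ for some substitution $\theta$, also when $X$ is an infinite set of literals. A clause θ-subsumes the LGGθ of a finite set of clauses if and only if it θ-subsumes each member [13].

Throughout, $D$ is a non-tautological clause and $\Omega$ is a set of atoms not occurring in $D$. (Or-introducing an atom of $D$ would only add tautologies.)

### 2.1 Sufficient Sets of Sign Assignments

A *sign assignment* $\Sigma$ of $\Omega$ contains exactly one of $A$ and $\neg A$ for each $A\in\Omega$. For finite $\Omega$, the *expansion* of $D$ by $\Omega$ is the LGGθ of all the clauses $D\cup\Sigma$.

**Definition 1.** A clause $C$ *passes* $\Sigma$ if $C\preceq D\cup\Sigma$. Otherwise $\Sigma$ *rejects* $C$. A set $S$ of sign assignments is *sufficient* if every clause rejected by some sign assignment is rejected by a member of $S$. The least size of a sufficient set is denoted $\nu(D,\Omega)$.

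**Lemma 2 Sufficient sets give the expansion.** *Let $\Omega$ be finite. A non-empty set $S$ is sufficient if and only if $E_S=lgg_{\preceq}\{D\cup\Sigma\mid\Sigma\in S\}$ is equivalent under θ-subsumption to the expansion of $D$ by $\Omega$.*

*Proof.* Sufficiency says that exactly the same clauses θ-subsume $E_S$ and the expansion. ∎

The two *extreme* sign assignments make all atoms positive and all atoms negative. A non-empty clause is *connected* if it cannot be partitioned into two non-empty parts with no common variable. The first claim of the next lemma is a form of a lemma of Gottlob [3].

**Lemma 3 Extremes and components.** *If $C$ passes both extremes, then $C^+\preceq D$ and $C^-\preceq D$. A set $S$ is sufficient if every connected clause rejected by some sign assignment is rejected by a member of $S$.*

*Proof.* The all-negative extreme adds no positive literal to $D$, and the all-positive extreme adds no negative literal. For the second claim, a clause passes $\Sigma$ if and only if each of its connected components does. ∎

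### 2.2 Test Sets

**Definition 4.** A *test set* for $D$ is a set of interpretations such that, for every clause $C$, we have $C\Rightarrow D$ if and only if $C$ is false in all of them.

Let $\Omega_\infty$ consist of all atoms that do not occur in $D$ and have no variables other than those of $D$.

**Lemma 5 Test sets and sign assignments.** *We have $C\Rightarrow D$ if and only if $C$ passes every sign assignment of $\Omega_\infty$. The least size of a test set for $D$ is $\nu(D,\Omega_\infty)$.*

*Proof.* Regard the variables of $D$ as new constants. The sets $D\cup\Sigma$ are then exactly the sets of false ground literals of the Herbrand interpretations that falsify $D$. A clause passes $\Sigma$ if and only if it is false in the corresponding interpretation. This gives the first claim, and shows that a sufficient set yields a test set.

Conversely, each member $I$ of a test set falsifies $D$ under some valuation. Let $\Sigma_I$ consist of the literals over $\Omega_\infty$ that are false under this valuation. Then $\Sigma_I$ rejects every clause that is true in $I$. By the first claim, the $\Sigma_I$ form a sufficient set. ∎

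### 2.3 Quasi-monadic Clauses

**Definition 6.** A predicate is *ambivalent* if it occurs in $D$ with both signs. The clause $D$ is *quasi-monadic* if its function symbols have arity at most one and its ambivalent predicates are unary. The *width* of $D$ is its number of argument positions, that is, the sum of the arities of its literals.

Call a term a *base* if it does not begin with a unary function symbol. We write an atom with a unary predicate as a word, consisting of the predicate, a string of unary function symbols, and a base. Thus $p(f(g(a)))$ is $pfga$. Terms are written in the same way.

**Definition 7.** The *exponent* of a quasi-monadic clause $D$ is the largest $n$ such that $D$ has two literals of opposite signs with atoms
$$ws\qquad\text{and}\qquad wz^ns.$$
Here $w$ begins with a unary predicate, $z$ is a non-empty string of unary function symbols, and $s$ is a term. The atoms $wz^is$ with $0<i<n$ are the *intermediate atoms* of this pair. If there is no such pair, the exponent is 1.

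If $ws$ is the positive literal, then $wx\leftarrow wzx$ is an indirect $n$th root of $D$. The intermediate atoms are the $n-1$ atoms that [6] or-introduces to find this root.

*Example 1.* The clause $p(g(a))\leftarrow p(g(f(g(f(g(a)))))),\,edge(a,y,b)$ is quasi-monadic. It has width 5 and exponent 2, with $w=pg$, $z=fg$ and $s=a$.

We regard words as elements of the free group $F$ generated by the unary predicates, the unary function symbols and the bases. We use two classical facts:

- $F$ has a total order that is invariant under multiplication on both sides [12].
- The centralizer of each non-identity element of $F$ is infinite cyclic [10].

From number theory [5] we use the prime number theorem, Mertens' estimate $\prod_{q\le x}(1-1/q)=O(1/\log x)$ over primes $q$, and the bound $O_\varepsilon(M^\varepsilon)$ on the number of divisors of $M$. We also use Sylvester's theorem: if $q$ and $q'$ are coprime, then every integer $n\ge(q-1)(q'-1)$ is a sum of copies of $q$ and $q'$. Sums always allow repeated terms.

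## 3 Selection of Sign Assignments

We first solve the running example in terms of a colouring problem. We then reduce all quasi-monadic clauses to a similar problem in $F$, and estimate its answer. Last, we show what happens outside this class.

### 3.1 The Main Idea

Write $[i]$ for $p(f^i(a))$. Let
$$D_n=([0]\leftarrow[n]),\qquad \Omega_n=\{[1],\dots,[n-1]\},\qquad C_d=(p(x)\leftarrow p(f^d(x))).$$
Let $\chi(n)$ be the least number of colours for the positive integers $d\le n$ not dividing $n$, such that $n$ is not a sum of integers of one colour.

**Proposition 8 The running example.** *For $n\ge3$ we have $\chi(n)\le\nu(D_n,\Omega_n)\le\chi(n)+2$.*

*Proof.* Each clause $D_n\cup\Sigma$ gives a sign to each of $[0],\dots,[n]$, with $[0]$ positive and $[n]$ negative. For $1\le d\le n$, the assignment $\Sigma$ rejects $C_d$ exactly when
$$[i]\text{ is negative and }i\ge d\quad\Longrightarrow\quad[i-d]\text{ is negative}.\tag{1}$$
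So if $\Sigma$ rejects $C_d$ for all $d\in X$, then $n$ is not a sum of members of $X$. Conversely, suppose that $n$ is not such a sum. Make $[i]$ negative exactly when $n-i$ is a sum of members of $X$. This assignment rejects $C_d$ for all $d\in X$.

Hence $C_d$ can be rejected if and only if $d\nmid n$, and exactly $\chi(n)$ assignments are needed to reject all such $C_d$. This proves the lower bound.

Now add the two extremes. By Lemma 3, a connected clause that passes both either has only one sign, and then θ-subsumes $D_n$, or is a variant of some $C_d$ with $1\le d\le n$. So the resulting set is sufficient. ∎

*Example 2.* For $n=3$, the two extremes and $\{\neg[1],[2]\}$ are sufficient. The three corresponding clauses do not imply $D_3$, since they are all true when $[0],[1]$ are false and $[2],[3]$ are true. Their LGGθ is nevertheless the expansion of $D_3$.

*Example 3.* Every non-divisor of 100 below 100 is a multiple of a number in one of the sets
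$$\{3\},\ \{7\},\ \{8\},\ \{11\},\ \{13\},\ \{17,19,23\},\ \{\text{primes from 29 to 47}\},\ \{\text{primes from 53 to 97}\}.$$
None of these sets has 100 as a sum. For the last three, note that the number of terms would have to be even. Thus $\chi(100)\le8$, and ten sign assignments are sufficient.

Such a saving is impossible if the retained clauses are required to imply $D_n$ by themselves. Suppose that a set of ground clauses, each θ-subsumed by $C_1$, implies $D_n$. For $1\le j\le n$, consider the Herbrand interpretation in which only $[0],\dots,[j-1]$ are false. It falsifies some member of the set. That member must contain $[j-1]\leftarrow[j]$, so it is true in the other $n-1$ interpretations. The set therefore has at least $n$ members.

### 3.2 Safe Sets

In this subsection and the next, $D$ is quasi-monadic, of width $\ell$ and exponent $n$. Among the atoms with ambivalent predicates, let $P$ be those occurring positively in $D$, let $N$ be those occurring negatively in $D$, and let $V$ be those occurring in $D$ or $\Omega$. Put
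$$T=\{BA^{-1}\mid B\in P,\ A\in N\}\subseteq F.$$
Then $|P|+|N|\le\ell$ and $|T|\le\ell^2$. Also $1\notin T$, because $D$ is not a tautology.

**Definition 9.** Let $\Gamma\subseteq F$. A *$\Gamma$-path* is a sequence $A_0,\dots,A_k$ in $V$, with $k\ge0$, such that every $A_iA_{i-1}^{-1}$ lies in $\Gamma$. The set $\Gamma$ is *safe* if no $\Gamma$-path leads from $N$ to $P$. The sign assignment $\Sigma_\Gamma$ is negative on the atoms of $\Omega$ that are reachable from $N$ by $\Gamma$-paths, and positive on the others.

In particular, $\Gamma$ is safe if no product of members of $\Gamma$ lies in $T$.

**Lemma 10 Rejection by a safe set.** *Let $\Gamma$ be safe. If $C$ contains literals $ux$ and $\neg vx$ with ambivalent predicates, and $uv^{-1}\in\Gamma$, then $\Sigma_\Gamma$ rejects $C$.*

*Proof.* An atom of $V$ is negative in $D\cup\Sigma_\Gamma$ if it is reachable from $N$, and positive if it is not. If $C$ passed, then for some term $t$ the atom $vt$ would be reachable and $ut$ would not. But $(ut)(vt)^{-1}=uv^{-1}\in\Gamma$. ∎

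**Lemma 11 Removal of non-ambivalent atoms.** *Let $\Omega'=\Omega\cap V$. Then $\nu(D,\Omega)\le\nu(D,\Omega')+2$.*

*Proof.* Take a sufficient set for $\Omega'$. Extend each member by giving every remaining atom a sign with which its predicate does not occur in $D$. Add the two extremes of $\Omega$.

Suppose that $C$ passes all of these. By Lemma 3, every literal of $C$ has a predicate and sign that occur together in $D$. So no literal of $C$ is mapped to one of the added literals. Hence $C$ passes the sufficient set for $\Omega'$, and therefore every sign assignment of $\Omega'$ and of $\Omega$. ∎

For the rest of this subsection assume that $\Omega\subseteq V$. Call a clause *mixed* if it passes both extremes, has literals of both signs, and all its literals have ambivalent predicates and contain the same variable $x$.

For each mixed clause $C$, use Lemma 3 to choose terms $s,t$ with $C^+\{x/s\}\subseteq D$ and $C^-\{x/t\}\subseteq D$. Let $P_C\subseteq P$ and $N_C\subseteq N$ be the sets of atoms so obtained. Then
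$$C=\{(Bs^{-1})x\mid B\in P_C\}\ \cup\ \{\neg(At^{-1})x\mid A\in N_C\}.\tag{2}$$
Let $B_C$ and $A_C$ be the first members of $P_C$ and $N_C$ in a fixed enumeration of $P\cup N$. The *step* of $C$ is
$$\gamma_C=(B_Cs^{-1})(A_Ct^{-1})^{-1},$$
and its *type* is $(P_C,N_C,\gamma_C)$. There are at most $2^\ell$ types with a given step.

**Lemma 12 Types are chains.** *Up to renaming, the mixed clauses of one type form a finite chain under θ-subsumption.*

*Proof.* Let $C$ and $C'$ have the same type, with chosen terms $s,t$ and $s',t'$. Equality of their steps gives $s^{-1}t=s'^{-1}t'$. Both $s$ and $s'$ are suffixes of $B_C$, so we may assume that $s'=zs$ for a string $z$ of function symbols. Then $t'=zt$, and (2) gives $C=C'\{x/zx\}$. There are only finitely many choices of $s$. ∎

Finally, let $\Omega_0$ consist of the atoms of $\Omega$ that are equal in $F$ to $A_0t_0^{-1}t$, where $A_0\in P\cup N$ and $t_0,t$ are arguments of literals of $D$. Then $|\Omega_0|\le\ell^3$.

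**Construction 1 Selection of sign assignments**

Given a cover $F=\Gamma_1\cup\dots\cup\Gamma_\alpha\cup\Delta$, where each $\Gamma_i$ is safe and $|\Delta|=\beta$, select the following.

1. The two extremes.
2. One extension to $\Omega$ of each sign assignment of $\Omega_0$.
3. The assignments $\Sigma_{\Gamma_1},\dots,\Sigma_{\Gamma_\alpha}$.
4. For each type with step in $\Delta$ that contains a clause that can be rejected, one assignment rejecting the most general such clause.

**Lemma 13 Sufficiency of the selection.** *If $\Omega\subseteq V$, then the selected set is sufficient. Hence*
$$\nu(D,\Omega)\le2+2^{\ell^3}+\alpha+2^\ell\beta.$$

*Proof.* Let $C$ be a connected clause that is rejected by some sign assignment. We must find a selected assignment that rejects it, so we may assume that $C$ passes both extremes. By Lemma 3, $C$ then has no function symbol of arity greater than one. It also has literals of both signs, since otherwise $C\preceq D$. Being connected, it has no ground literal. We distinguish two cases.

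*Case 1: all predicates of $C$ are ambivalent.* Every literal has exactly one variable, so $C$ is mixed. If $\gamma_C\in\Gamma_i$, then $\Sigma_{\Gamma_i}$ rejects $C$ by (2) and Lemma 10. If $\gamma_C\in\Delta$, then by Lemma 12 the assignment selected in item 4 rejects a clause that θ-subsumes $C$. It therefore rejects $C$.

*Case 2: some predicate of $C$ is not ambivalent.* Call the literals with non-ambivalent predicates *passive*. Every variable $x$ of $C$ occurs in a passive literal, since otherwise the literals containing $x$ would form a proper component of $C$.

Consider a literal of $C$ with an ambivalent predicate. Let $wx$ be its atom, and choose an argument $ux$ of a passive literal. Suppose that $C\theta\subseteq D\cup\Sigma$. Passive literals are mapped into $D$, so $(ux)\theta$ is an argument $t$ of a literal of $D$. Hence $(wx)\theta=wu^{-1}t$.

Apply this first to the extreme whose sign is opposite to that of our literal. The literal must then be mapped into $D$. So $wu^{-1}t_0=A_0$ for some argument $t_0$ and some $A_0\in P\cup N$. It follows that, for every $\Sigma$ and every such $\theta$,
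$$(wx)\theta=A_0t_0^{-1}t.$$
Thus $C\theta$ uses no atom of $\Omega\setminus\Omega_0$. Whether $C$ passes $\Sigma$ depends only on the restriction of $\Sigma$ to $\Omega_0$, so an assignment from item 2 rejects $C$. ∎

### 3.3 Upper and Lower Bounds

It remains to cover $F$ economically. Almost all of it can be covered by a bounded number of safe sets.

**Lemma 14 Reduction to cyclic groups.** *The group $F$ is covered by at most $2^{\ell^2}+1$ safe sets, together with the positive powers of at most $2\ell^2$ non-identity elements.*

*Proof.* Fix a total order on $F$ that is invariant on both sides. Consider the elements $\gamma$ that commute with no member of $T$, and classify them by the set $\{\tau\in T\mid\tau\gamma<\gamma\tau\}$. There are at most $2^{\ell^2}$ classes.

If $\tau\gamma<\gamma\tau$ and $\tau\delta<\delta\tau$, then
$$\tau\gamma\delta<\gamma\tau\delta<\gamma\delta\tau,$$
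and likewise with the inequalities reversed. So each class is closed under multiplication. It contains no member of $T$, since every $\tau$ commutes with itself. Each class is therefore safe, and so is $\{1\}$.

Every remaining element is a positive power of one of the two generators of the centralizer of some $\tau\in T$. ∎

For $\zeta\in F$, let $E(\zeta)=\{e\ge1\mid\zeta^e\in T\}$. This set has at most $\ell^2$ members.

**Lemma 15 Powers in $T$.** *Every member of $E(\zeta)$ is at most the exponent $n$ of $D$.*

*Proof.* Let $BA^{-1}=\zeta^e$ with $B\in P$, $A\in N$ and $e\ge2$. Remove the longest common suffix $s$ of $B$ and $A$, and then the longest common prefix $w$ of what remains. This gives $B=wus$ and $A=wvs$, where $uv^{-1}$ is cyclically reduced and
$$uv^{-1}=(w^{-1}\zeta w)^e.$$
A cyclically reduced word that is an $e$th power in $F$ is literally a word repeated $e$ times. In $uv^{-1}$ no inverse letter precedes a positive letter. Since $e\ge2$, one of $u,v$ is therefore empty, and the other is $z^e$ for a non-empty positive word $z$.

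Each letter of $z$ occurs at least twice in one atom, so it is a unary function symbol. Hence $w$ begins with the predicate and $s$ is a term. Definition 7 gives $e\le n$. ∎

Call a set $X$ of positive integers *$E$-free* if no member of $E$ is a sum of members of $X$. If $X$ is $E(\zeta)$-free, then $\{\zeta^d\mid d\in X\}$ is safe. Put
$$h(n)=\sqrt{\frac{n}{\log n\,\log\log n}}\quad\text{for }n\ge16,$$
and $h(n)=1$ for smaller $n$. The next lemma adapts to sums with repetitions a colouring of Alon and Erdős [1], as refined by Conlon, Fox and Pham [2].

**Lemma 16 Covering the integers.** *Let $E$ be a set of at most $r$ integers in $[1,n]$. The positive integers can be covered by $O_r(h(n))$ $E$-free sets and $O_r(h(n))$ further integers.*

*Proof.* The integers greater than $n$ form one $E$-free set, so we may assume that $n$ is large. Let $M\le n^r$ be the product of the members of $E$.

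The further integers will be those $d\le n$ all of whose prime factors divide $M$. If $M$ has $\omega$ distinct prime factors, their number is at most
$$\sum_d\Big(\frac nd\Big)^{1/4}\le n^{1/4}\prod_{q\mid M}(1-q^{-1/4})^{-1}\le n^{1/4}\,8^{\omega}=O_r(n^{1/3}).$$
The last step holds because $2^\omega$ is at most the number of divisors of $M$.

Every other $d\le n$ is a multiple of a prime $q\le n$ with $q\nmid M$. If a set is $E$-free, then so is the set of multiples of its members. So it suffices to cover these primes. Put $y=\sqrt{n\log n/\log\log n}$. Each of them that is at most $y$ forms an $E$-free set by itself.

For the primes above $y$, let $W$ be the largest product of an initial segment of the primes with $W\le n^{1/4}$. Then $\phi(W)/W=O(1/\log\log n)$, where $\phi$ is Euler's function, and the primes above $y$ are coprime to $W$. Fix a residue $c$ coprime to $W$. Mark the numbers
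$$e/k\qquad\text{with}\quad e\in E,\quad 1\le k\le n/y,\quad kc\equiv e\pmod W.$$
There are at most $r(n/(yW)+1)$ marks. They cut the real line into open intervals, and no prime $q\nmid M$ is a mark.

The primes $q>y$ with $q\equiv c\pmod W$ that lie in one interval form an $E$-free set. Indeed, if $e\in E$ were a sum of $k$ of them, then $e/k$ would be a mark. It would also be their mean, and so would lie inside the interval.

The total number of sets is at most
$$1+\pi(y)+\phi(W)\Big(\frac{rn}{yW}+r+1\Big)=O_r(h(n)),$$
where $\pi(y)$ is the number of primes up to $y$. ∎

If $\Omega$ is small compared with $n$, we can also use the fact that paths must stay inside $V$.

**Lemma 17 Covering with few atoms.** *Let $2\le m=|V|<\infty$ and $\zeta\ne1$. The positive powers of $\zeta$ can be covered by $O_\ell(m^{2/3})$ safe sets and $O_\ell(m^{2/3})$ further elements.*

*Proof.* Put $K=\lceil m^{2/3}\rceil$. There are at most $\ell^2$ pairs $(A,B)\in N\times P$ with $B=\zeta^eA$ for some $e\ge1$. For each such pair let $J=\{j\mid\zeta^jA\in V\}$, so that $|J|\le m$. A path from $A$ to $B$ by positive powers of $\zeta$ corresponds to an increasing sequence in $J$ from $0$ to $e$.

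The interval $(0,e]$ contains $\lfloor K/2\rfloor$ disjoint windows of the form $(\mu-e/K,\ \mu+e/K]$. Choose one that contains $O(m^{1/3})$ members of $J$. Call the $O(m^{2/3})$ positive differences of these members *special*. An increasing sequence in $J$ from $0$ to $e$ with all steps smaller than $e/K$ has a step from some $j\le\mu$ to some $j'>\mu$. Both ends of this step lie in the window, so the step is special. Also mark the numbers $e/k$ for $1\le k\le K$.

Do this for all pairs. The further elements are the $\zeta^d$ for which $d$ is special or is a mark. Group the remaining $d$ according to the open intervals into which all the marks cut the real line. This gives at most $\ell^2K+1$ groups.

Fix a group and a pair. The group lies below $e/K$, or above $e$, or strictly between $e/(k+1)$ and $e/k$ for some $k$. In the first case it gives no path from $A$ to $B$, since it contains no special number. In the other cases $e$ is not a sum of its members. So each group gives a safe set. ∎

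**Theorem 18 Upper bounds.** *For every $\ell$ there is a constant $c_\ell$ with the following property. Let $D$ be a non-tautological quasi-monadic clause of width $\ell$ and exponent $n$. Then, for every set $\Omega$ of atoms not occurring in $D$,*
$$\nu(D,\Omega)\le c_\ell\,h(n).$$
*If $\Omega$ is finite, then also $\nu(D,\Omega)\le c_\ell\,(|\Omega|+1)^{2/3}$.*

*Proof.* By Lemma 11 we may assume that $\Omega\subseteq V$. If $D$ has no ambivalent predicate, then $\Omega$ is now empty and there is nothing to prove. Otherwise take the cover of $F$ given by Lemma 14.

For each of its at most $2\ell^2$ elements $\zeta$, apply Lemma 16 to $E(\zeta)$, as Lemma 15 allows. This covers $F$ by $O_\ell(h(n))$ safe sets and $O_\ell(h(n))$ further elements. Lemma 13 gives the first bound.

For the second bound use Lemma 17 instead, noting that $|V|\le|\Omega|+\ell$. ∎

**Theorem 19 Lower bound.** *Let $D$ be a non-tautological quasi-monadic clause of width $\ell$ and exponent $n\ge2$. Suppose that, for some pair of literals attaining the exponent, every intermediate atom occurs in $D$ or in $\Omega$. Then*
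$$\nu(D,\Omega)\ge\pi(\sqrt n)-\ell^2\log_2n.$$
*If $\Omega$ is finite, an LGGθ of fewer or-introduced clauses than this bound does not even imply $D$.*

*Proof.* Let the two atoms be $ws$ and $wz^ns$. Let $L_i$ be the literal with atom $wz^is$ and with the sign that $wz^ns$ has in $D$. Thus $L_n$ and the complement $\overline{L_0}$ belong to $D$.

For a prime $q$, let $R_q$ be the clause with the two atoms $wx$ and $wz^qx$, signed like $ws$ and $wz^ns$ respectively. Writing $R_q=\{ux,\neg vx\}$, we have $uv^{-1}=\zeta^q$, where $\zeta$ is $wz^{-1}w^{-1}$ or $wzw^{-1}$, independently of $q$.

Call a prime $q\le\sqrt n$ *good* if it divides no member of $E(\zeta)$. By Lemma 15 there are at least $\pi(\sqrt n)-\ell^2\log_2n$ good primes. If $q$ is good, then $\{\zeta^q\}$ is safe for every set of atoms. By Lemma 10, $R_q$ is rejected by a sign assignment of $\Omega$, and also by one of $\Omega_\infty$. By Lemma 5, $R_q$ does not imply $D$.

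Suppose that one assignment $\Sigma$ rejects both $R_q$ and $R_{q'}$, for distinct good primes $q,q'$. For $0\le i\le n$, the set $D\cup\Sigma$ contains exactly one of $L_i$ and $\overline{L_i}$. For $q\le i\le n$, the clause $\{\overline{L_{i-q}},L_i\}$ is an instance of $R_q$. So $L_i\in D\cup\Sigma$ implies $L_{i-q}\in D\cup\Sigma$, and the same holds for $q'$. Since $qq'\le n$, Sylvester's theorem writes $n$ as a sum of copies of $q$ and $q'$. Starting from $L_n$ we obtain $L_0\in D\cup\Sigma$, a contradiction.

Each assignment therefore rejects at most one of these clauses, which proves the bound. If $S$ is smaller than the bound, then some $R_q$ with $q$ good passes every member of $S$. For finite $\Omega$ this gives $R_q\preceq E_S$. Since $R_q$ does not imply $D$, neither does $E_S$. ∎

**Corollary 20 The square-root law.** *Fix $\ell$, and let $D$ range over non-tautological quasi-monadic clauses of width $\ell$ and exponent $n\to\infty$. The least size of a test set for $D$ lies between*
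$$(2-o(1))\frac{\sqrt n}{\log n}\qquad\text{and}\qquad c_\ell\sqrt{\frac n{\log n\,\log\log n}}.$$
*So does $\nu(D,\Omega)$, for every $\Omega$ as in Theorem 19.*

*Proof.* Combine Theorems 18 and 19 with the prime number theorem. For test sets, take $\Omega=\Omega_\infty$ and use Lemma 5. ∎

### 3.4 Necessity of the Restrictions

**Theorem 21 Exponential lower bounds.**

1. *For every $k\ge1$ there are a function-free quasi-monadic Horn clause $D$, of width $6k+11$ and exponent 1, and a set $\Omega$ of $k$ atoms, such that $\nu(D,\Omega)=2^k$.*
2. *There is a fixed clause $D$, with one unary function symbol and ambivalent predicates of arity at most two, that has the following property. For every $k\ge1$ there is a set $\Omega^{(k)}$ of $3k$ atoms such that $\nu(D,\Omega)\ge2^k$ whenever $\Omega\supseteq\Omega^{(k)}$. In particular, $D$ has no finite test set.*
3. *The same holds for a fixed clause with unary ambivalent predicates, one unary function symbol and one binary function symbol.*

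*Proof.* We use a standard way of expressing a choice in the body of a clause; compare [4]. In each part, $0$, $1$ and $c$ are constants, and the body of $D$ includes
$$add(0,0,0),\quad add(0,1,1),\quad add(1,0,1).$$
Let $G_1(y_1),\dots,G_r(y_r)$ be clauses without common variables, such that each $G_j(0)$ θ-subsumes $D$. Their *choice* is their union together with the literals $\neg add(u_{j-1},y_j,u_j)$ for $1\le j\le r$. Here $u_0=0$, $u_r=1$, and the other $u_j$ are new variables.

The $add$ literals map into $D$ exactly when one $y_j$ is $1$ and the others are $0$. Hence the choice passes $\Sigma$ if some $G_j(1)$ does. The converse holds if $\Sigma$ has no negative $add$ literal. Below, $\epsilon$ ranges over the $2^k$ sequences of $k$ signs.

*Part 1.* The head of $D$ is $bit(c)$. Besides the $add$ atoms, its body consists of $bit(0)$ and
$$sel_i(0,0),\quad sel_i(0,c),\quad sel_i(1,a_i)\qquad(1\le i\le k).$$
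Let $\Omega=\{bit(a_1),\dots,bit(a_k)\}$. Let $H_i(y)$ consist of $\neg sel_i(y,x)$ and the literal with atom $bit(x)$ and sign opposite to $\epsilon_i$. Then $H_i(0)\preceq D$. The choice of $H_1,\dots,H_k$ is rejected by exactly one assignment, the one that gives each $bit(a_i)$ the sign $\epsilon_i$. So every assignment is needed.

*Part 2.* Besides the $add$ atoms in its body, $D$ consists of
$$nat(0,f(c)),\ next(c,f(c)),\ bit(c)\ \leftarrow\ nat(0,c),\ nat(1,1),\ next(0,0),\ next(0,c),\ bit(0).$$
Write $t_i=f^i(1)$, and let $\Omega^{(k)}$ consist of $nat(1,t_i)$, $next(t_{i-1},t_i)$ and $bit(t_i)$ for $1\le i\le k$. Let $C_\epsilon$ be the choice of the following $k+2$ clauses, with their variables renamed apart:

- $G(y)=(nat(y,f(x))\leftarrow nat(y,x))$.
- $G'(y)=(next(x,f(x))\leftarrow nat(y,x))$.
- For $1\le i\le k$, the clause $H_i(y)$ consisting of $\neg next(y,x_1),\neg next(x_1,x_2),\dots,\neg next(x_{i-1},x_i)$ and the literal with atom $bit(x_i)$ and sign opposite to $\epsilon_i$.

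With $y=0$, each of them θ-subsumes $D$.

Let $\Omega\supseteq\Omega^{(k)}$. Make all atoms of $\Omega$ of the forms $nat(1,t_i)$ and $next(t_{i-1},t_i)$ negative. Give $bit(t_i)$ the sign $\epsilon_i$ for $1\le i\le k$, and make all other atoms positive. This assignment rejects $G(1)$, $G'(1)$ and every $H_i(1)$. So it rejects $C_\epsilon$.

Conversely, let $\Sigma$ reject $C_\epsilon$. Since it rejects $G(1)$, induction shows that $nat(1,t_i)$ is negative for $i\le k$. Since it rejects $G'(1)$, the atoms $next(t_{i-1},t_i)$ are negative for $i\le k$. Since it rejects $H_i(1)$, the atom $bit(t_i)$ has sign $\epsilon_i$.

Different $C_\epsilon$ thus need different assignments, and $\nu(D,\Omega)\ge2^k$. The claim about test sets follows from Lemma 5.

*Part 3.* In the proof of part 2, replace $nat(t,t')$ by $nat(g(t,t'))$ and $next(t,t')$ by $next(g(t,t'))$ throughout. ∎

## 4 Concluding Remarks

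For quasi-monadic clauses of bounded width, nearly all of the or-introduced clauses are redundant. An exponent $n$, for which [6] forms $2^{n-1}$ clauses, calls for only $n^{1/2+o(1)}$. By Corollary 20, the lower bound applies to every method that decides which clauses imply $D$ by evaluating them in a fixed list of interpretations.

The closest earlier work is the journal version [7] of [6]. There, literals are or-introduced into one clause at a time, so that $k$ literals produce $k+1$ clauses. Those clauses together remain equivalent to $D$, and section 3.1 shows that this requires $n$ clauses to find the root $C_1$ of $D_n$. We keep total sign assignments, which cannot lose any root found by $\Omega$, and we require only their LGGθ to imply $D$.

Muggleton and Page [11] studied whether one finite clause can capture all the roots of a clause. Leclère and Mugnier [9] reduced the number of completions to be examined when testing containment between two given conjunctive queries with negation. Our assignments must instead serve for all clauses $C$ at once. Test sets resemble the characteristic models of propositional reasoning [8].

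Two ideas in the proofs have precedents in combinatorics. Colouring by multiples of small primes, by intervals and by congruence classes comes from [1, 2]. Those papers treat sums of distinct terms, for which $n^{1/3+o(1)}$ colours are needed. The use of an order in Lemma 14 is a group version of the lexicographic colouring by which Wojcik and Zamboni [14] exclude monochromatic factorizations of non-periodic words.

The assignments have to be chosen with care. For $n\ge3$, let $d=O(\log n)$ be the least non-divisor of $n$. By (1), an assignment rejecting $C_d$ is determined by one threshold in each residue class modulo $d$. So there are only $2^{O(\log^2n)}$ such assignments, and a uniformly random sample needs $2^{n-O(\log^2n)}$ members to be sufficient for $D_n$ with probability one half.

Three matters remain open. The bounds of Corollary 20 differ by a factor of order $\sqrt{\log n/\log\log n}$. In terms of $m=|\Omega|$, the worst case at bounded width lies between $m^{1/2-o(1)}$ and $O(m^{2/3})$. Finally, our theorems count clauses and do not bound running time. In particular, item 4 of Construction 1 involves a propositional satisfiability test, which we have not shown to be polynomial.
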